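# A Short Proof of the Centering Property of the Dual Affine Scaling Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Tsuchiya and Tanabe established a centering property of the dual affine scaling method for linear programs that have an interior feasible point and a unique, possibly degenerate, optimal solution. In their iteration the search direction is divided by the optimality gap and multiplied by a constant $\mu\in(0,1)$. If the starting point is close enough to the optimum, the iterates approach it tangentially to the central trajectory, and the dual estimates converge to a dual optimal solution. An elementary proof is given for the whole range of $\mu$. It shows that a sum of reciprocal slack ratios contracts toward its minimum at every step, up to a vanishing error. A geometric rate for both limits follows from the same inequality.

## 1. Introduction

The affine scaling method goes back to Dikin [3]. Megiddo and Shub [7] found that, for nondegenerate problems, its continuous trajectories reach the optimal vertex from one common direction. Tsuchiya and Tanabe proved a discrete version that allows degenerate constraints. This is their main theorem on centering [12, Theorem 6.2].

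Their proof expands the projection matrix near the vertex and studies the product of the normalized slacks. The one-step growth of this product is bounded by solving an auxiliary minimization problem. An infinite product controls the errors, and two accumulation-point arguments identify the limit. A further matrix expansion treats the dual estimates.

This paper gives a direct proof under the same hypotheses: a unique optimal solution, a fixed $\mu\in(0,1)$ in the iteration (2.4) below, and an interior starting point near the optimum. There are three steps.

(1) The Cauchy–Schwarz inequality bounds the growth factor of each reciprocal normalized slack by an *affine* function of the scaled search direction.

(2) Summing these bounds gives a contraction, with a small error, for a function $V\ge0$ that measures the deviation from the central direction.

(3) Hence $V\to0$. Both conclusions of the theorem follow by continuity.

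The closest later work concerns the long-step method. Tsuchiya and Muramatsu [11] proved global convergence of the iterates and dual estimates, without nondegeneracy assumptions, for steps of a fixed fraction at most $2/3$ of the way to the boundary. Monteiro, Tsuchiya and Wang [8] and Saigal [9] gave simplified proofs, which also use a logarithmic potential function. The fraction $2/3$ is sharp for the dual estimates [5]. These theorems do not apply directly to (2.4), whose step can cover a fraction close to $\mu$ arbitrarily near the optimum. Dikin and Roos [4] treated unit steps for homogeneous problems.

Several ingredients used here are known. The limiting direction and the normalization of the search direction come from [12]. Inequality (3.5) is Samuelson's [10]. The function $V$ is the symmetrized Bregman distance of the logarithmic barrier. Its usefulness is related to the fact that the barrier gradient moves on a straight line along continuous trajectories [1, 2]. What I believe to be new is the affine bound of Lemma 3.2 and the resulting contraction, Lemma 4.1. No result of the cited papers is assumed.

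The Appendix, which the main proof does not use, gives a short proof of the quadratic convergence theorem of [12] for Iri and Imai's method.

## 2. Problem

Let $A=(a_1,\dots,a_m)\in R^{n\times m}$. We work with the pair of problems

$$\langle\mathrm D\rangle\quad \text{minimize } c^tx\ \text{ subject to } A^tx-b\ge0,$$

$$\langle\mathrm P\rangle\quad \text{maximize } b^ty\ \text{ subject to } Ay=c,\ y\ge0,$$

under three conditions:

(i) There is an *interior point*, that is, an $x$ with $A^tx-b>0$.

(ii) The matrix $A$ has rank $n$.

(iii) Problem $\langle\mathrm D\rangle$ has exactly one optimal solution $x^*$, and $c^tx^*=0$.

In [12] some constraint is also assumed inactive at $x^*$. We need this only in the Appendix.

Translate so that $x^*=0$, and let the active constraints be $j=1,\dots,k$. Thus $b_j=0$ for $j\le k$ and $b_j<0$ for $j>k$. At an interior point $x$ write

$$f=c^tx,\qquad s_j=a_j^tx-b_j,\qquad D=\operatorname{diag}[s_1,\dots,s_m],\qquad B=AD^{-2}A^t.$$

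If $h\ne0$ and $a_j^th\ge0$ for all $j\le k$, then a small positive multiple of $h$ is feasible, so $c^th>0$ by (iii). Consequently $a_1,\dots,a_k$ span $R^n$, and

$$Z=\{z:\ c^tz=1,\ a_j^tz\ge0\ (j\le k)\}$$

is compact. For an interior point $x$ we have $f>0$ and $x/f\in Z$, so $\|x\|$ and $f$ are of the same order.

Let $z^*$ be the unique minimizer on $Z$ of the strictly convex function $-\sum_{j\le k}\log a_j^tz$, which is finite at $x/f$. The Lagrange condition says that $\sum_{j\le k}a_j/(a_j^tz^*)$ is a multiple of $c$. Taking the inner product with $z^*$ shows that it equals $kc$. Hence

$$Ay^*=c,\qquad\text{where}\quad y_j^*=\frac1{k\,a_j^tz^*}\ \ (j\le k),\qquad y^*_j=0\ \ (j>k).\tag{2.1}$$

Since $y^*\ge0$ and $b^ty^*=0$, the vector $y^*$ is optimal for $\langle\mathrm P\rangle$.

We compare $x/f$ with $z^*$ by means of

$$v_j=\frac{f\,a_j^tz^*}{s_j}>0\quad(j\le k),\qquad V=\sum_{j\le k}v_j-k.\tag{2.2}$$

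By (2.1), $\sum_{j\le k}y_j^*s_j=f$, which says that $\sum_{j\le k}1/v_j=k$. Therefore

$$V=\sum_{j\le k}\Big(v_j+\frac1{v_j}-2\Big)=\sum_{j\le k}\frac{(v_j-1)^2}{v_j}\ \ge0.\tag{2.3}$$

In particular, $V\to0$ forces every $v_j\to1$. This in turn forces $x/f\to z^*$, because $a_1,\dots,a_k$ span $R^n$.

Fix $\mu\in(0,1)$. The iteration and the dual estimate of [12] are

$$x^+=x-\mu\,\frac{B^{-1}c}{f},\qquad y(x)=D^{-2}A^tB^{-1}c.\tag{2.4}$$

A superscript $+$ marks a quantity evaluated at $x^+$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. Estimates involving $O(\cdot)$ hold uniformly over all interior points with $f$ sufficiently small. Their constants depend only on $A,b,c,\mu$. For example, $1/s_j=O(1)$ for $j>k$.

## 3. Basic Lemmas

Put

$$d=B^{-1}c/f,\qquad u=D^{-1}A^td,\qquad q=\|u\|^2.$$

**Lemma 3.1.** At every interior point, $q\le1$ and $x^+$ is interior, with

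$$s_j^+=(1-\mu u_j)s_j,\qquad f^+=(1-\mu q)f.\tag{3.1}$$

Moreover,

$$\sum_{j\le k}u_j=1+O(f),\qquad \sum_{j\le k}u_jv_j=1+O(f).\tag{3.2}$$

*Proof:* Since $AD^{-1}u=Bd=c/f$, every $h\in R^n$ satisfies

$$\sum_{j=1}^m u_j\,\frac{a_j^th}{s_j}=\frac{c^th}{f}.\tag{3.3}$$

Taking $h=d$ and using (2.1), we get

$$q=\frac{c^td}{f}=\sum_{j\le k}\frac{y_j^*s_j}{f}\,u_j\le\|u\|=\sqrt q,$$

because the weights $y_j^*s_j/f$ are positive and sum to one. This gives $q\le1$ and (3.1), and then $s_j^+\ge(1-\mu)s_j>0$.

For (3.2), take $h=x$ and $h=fz^*$ in (3.3). In both cases the right side is $1$ and each term with $j>k$ is $O(f)$. ∎

By (3.1), one step multiplies $v_j$ by $(1-\mu q)/(1-\mu u_j)$. The next lemma is the affine bound on this factor. Set

$$\lambda=\frac{\mu}{k-\mu}.$$

Then $\lambda>\mu/k$, and the hypothesis $\mu<1$ gives $\lambda(k-1)<1$.

**Lemma 3.2.** We have $q\ge1/k-O(f)$ and, for each $j\le k$,

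$$\frac{1-\mu q}{1-\mu u_j}\le1+\lambda(ku_j-1)+O(f).\tag{3.4}$$

*Proof:* Let $\sigma=\sum_{l\le k}u_l=1+O(f)$. Cauchy–Schwarz gives $kq\ge\sigma^2$, which proves the first claim. Applied to the $k-1$ terms other than $u_j$, it gives $(\sigma-u_j)^2\le(k-1)(q-u_j^2)$. This rearranges to

$$(ku_j-\sigma)^2\le(k-1)(kq-\sigma^2).\tag{3.5}$$

Write $w=ku_j-1$. Multiplying (3.5) by $\lambda$ and using $\lambda(k-1)<1$, $\sigma=1+O(f)$ and $|u_j|\le1$, we obtain

$$1+\lambda w^2\le kq+O(f).$$

Now $1-\mu u_j=(1-\mu/k)(1-\lambda w)$, and so

$$(1-\mu u_j)(1+\lambda w)=1-\frac\mu k\,(1+\lambda w^2)\ \ge\ 1-\mu q-O(f).$$

Division by $1-\mu u_j\ge1-\mu$ yields (3.4). ∎

## 4. Centering Property of the Dual Affine Scaling Iteration

**Lemma 4.1.** There is a constant $M>0$ such that, at every interior point with $f$ sufficiently small,

$$V^+\le(1-\lambda+Mf)\,V+Mf.\tag{4.1}$$

*Proof:* By (2.2) and (3.2), $\sum_{j\le k}v_j(ku_j-1)=-V+O(f)$. Multiply (3.4) by $v_j>0$ and sum over $j\le k$. The result is

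$$V^++k\le(1+O(f))(V+k)-\lambda V+O(f),$$

which is (4.1). ∎

We can now prove the theorem of Tsuchiya and Tanabe.

**Theorem 4.2.** Assume (i)–(iii) and fix $\mu\in(0,1)$. Let $x^{(i)}$ be generated by (2.4) from an interior point $x^{(0)}$ close enough to $x^*$. Then all iterates are interior, they converge linearly to $x^*$, and

$$\frac{(x^{(i)}-x^*)^t}{\|x^{(i)}-x^*\|}\,\frac{z^*}{\|z^*\|}\to1.\tag{4.2}$$

The dual estimates $y(x^{(i)})$ converge to the optimal solution $y^*$ of $\langle\mathrm P\rangle$.

*Proof:* The iterates are interior by Lemma 3.1. Let $f_i,V_i$ be the values of $f,V$ at $x^{(i)}$, and put $\rho=1-\mu/(2k)$. Choose $\varepsilon>0$ so that $f\le\varepsilon$ implies (4.1), $Mf\le\lambda/2$ and $q\ge1/(2k)$. If $f_0\le\varepsilon$, then (3.1) and (4.1) give, by induction,

$$f_{i+1}\le\rho f_i,\qquad V_{i+1}\le\rho V_i+Mf_i.$$

Hence

$$f_i\le\rho^if_0,\qquad 0\le V_i\le\rho^iV_0+Mi\rho^{i-1}f_0.\tag{4.3}$$

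The first bound gives the linear convergence. The second gives $V_i\to0$, so by (2.3) each $v_j\to1$ and $x^{(i)}/f_i\to z^*$. This proves (4.2).

For the dual estimates, put $E=(f/k)D^{-1}$. Then

$$y(x)=E^2A^t(AE^2A^t)^{-1}c.\tag{4.4}$$

The diagonal entries of $E$ are $y_j^*v_j$ for $j\le k$ and $O(f)$ for $j>k$. Thus $E\to Y=\operatorname{diag}[y^*]$. The matrix $AY^2A^t$ is invertible, since $a_1,\dots,a_k$ span $R^n$. By (2.1), $Y^2A^t(kz^*)=y^*$ and therefore $AY^2A^t(kz^*)=c$. Passing to the limit in (4.4), we find

$$y(x^{(i)})\to Y^2A^t(AY^2A^t)^{-1}c=Y^2A^t(kz^*)=y^*.\qquad∎$$

**Remark 4.3.** The proof also gives a rate. Let $\sqrt\rho<\theta<1$. By (2.3) and (4.3), $|v_j-1|$ and $f_i$ are bounded along the sequence by a constant times $\theta^i$, where the constant depends on $\theta$ and $x^{(0)}$. A bound of the same form follows for $\|x^{(i)}/f_i-z^*\|$. It also follows for $\|y(x^{(i)})-y^*\|$, since (4.4) is smooth in $E$ near $Y$.

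**Remark 4.4.** The same function $V$ identifies $z^*$ as the limiting direction of the central trajectory. That trajectory consists of the interior points with $\sum_{j=1}^m a_j/s_j=\nu c$, $\nu>0$. The inner product with $x$ gives $\nu f\le m$, so $f\to0$ as $\nu\to\infty$. It also gives $\nu f=k+O(f)$. The inner product with $fz^*$ gives $\nu f=V+k+O(f)$. Thus $V=O(f)$ on the trajectory, and $x/f\to z^*$.

## 5. Conclusion

Near a unique optimal solution, the centering property of (2.4) and the convergence of its dual estimates both follow from the scalar recurrence (4.1). The recurrence is available because the bound (3.4) is affine in $u_j$, while the sum $\sum u_jv_j$ is fixed, up to $O(f)$, by the equation defining the search direction. Degenerate constraints need no separate treatment. As in [12], the result is local and assumes uniqueness of the optimum.

## Appendix

Iri and Imai's method [6] applies Newton's method with exact line search to $F=f^{m+1}/\prod_{j=1}^m s_j$. The result below is [12, Theorem 7.4]. As in that paper, we first estimate the Newton direction and then examine the line search equation. Identity (A.1) is a form of the convexity calculation in [6].

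**Theorem A.1.** Assume (i)–(iii) and $k<m$. Let $x$ be an interior point close enough to $x^*$. Either the Newton ray from $x$ reaches $x^*$, or exact line search gives an interior point $x'$ with $\|x'-x^*\|=O(\|x-x^*\|^2)$.

*Proof:* Keep $x^*=0$, and put $\eta=AD^{-1}\mathbf 1$ and

$$g=\frac{\nabla F}{F}=\frac{(m+1)c}{f}-\eta,\qquad H=\frac{\nabla^2F}{F}=gg^t+B-\frac{(m+1)cc^t}{f^2}.$$

For $h\in R^n$ let $\xi=D^{-1}A^th$ and $e=\xi-(c^th/f)\mathbf 1$. Then $g^th=c^th/f-\mathbf 1^te$, and expanding gives

$$h^tHh=\|e\|^2+(\mathbf 1^te)^2.\tag{A.1}$$

The active $a_j$ span $R^n$ and their slacks are $O(f)$, so $\|h\|=O(f\|\xi\|)$. Constraint $m$ is inactive, so $\xi_m=O(f\|\xi\|)$. From $\xi=e+(\xi_m-e_m)\mathbf 1$ we get $\|\xi\|=O(\|e\|)$. Thus $H$ is positive definite and $\|\xi\|^2=O(h^tHh)$.

The vector $r=Bx-\eta=\sum_{j>k}b_ja_j/s_j^2$ is bounded. Take $h=H^{-1}r$. Then $\|\xi\|^2=O(h^tr)=O(f\|\xi\|)$, so $\|\xi\|=O(f)$ and $\|h\|=O(f^2)$. Also

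$$Hx=\gamma g+r,\qquad \gamma=g^tx-1=m-k+O(f)>0.$$

The Newton direction is therefore $-H^{-1}g=-(x-h)/\gamma$.

Parametrize the Newton ray by writing its objective value as $\tau f$, $\tau\le1$. Its slacks are then $(1-p_j+\tau p_j)s_j$, where

$$p_j=\frac{a_j^tx/s_j-\xi_j}{1-c^th/f}=\begin{cases}1+O(f),&j\le k,\\ O(f),&j>k.\end{cases}$$

The feasible part of the ray is a segment, since feasibility requires $\tau\ge0$. Suppose its far endpoint is not $x^*$. Then $F$ decreases initially and tends to infinity at that endpoint. Its minimum is attained at an interior point $x'$ with $0<\tau<1$. Setting the derivative of $\log F$ to zero there gives

$$m+1=\sum_{j=1}^m\frac{\tau p_j}{1-p_j+\tau p_j}=\sum_{j\le k}\frac{\tau}{\tau+O(f)}+O(f).$$

For a large enough constant $M'$ and small $f$, the inequality $\tau\ge M'f$ would make the right side less than $k+1$, which is impossible. Hence $c^tx'=\tau f\le M'f^2$, and so $\|x'\|=O(\|x\|^2)$. ∎
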